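# Tight Query Bounds for Top-k Example Selection by the Constrained Shapley Value

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained Shapley value (CSV) of Liang et al. scores $n$ candidate in-context examples using prompts of at most $k$ examples, and the $k$ highest scorers are selected. We determine how many utility queries this selection takes, for utilities in $[0,1]$ and $k\le n/2$. Scale the CSV to be an average marginal contribution, and let $h=n/(k\epsilon^2)$. For $\epsilon$ and $\delta$ below absolute constants, selection up to error $\epsilon$ with failure probability $\delta$ takes $\Theta(h\log(\min\{k,h\}/\delta))$ queries. The upper bound holds for exact and noisy evaluations. The lower bound holds for noisy evaluations, and for exact ones when there are enough coalitions. For finding the top $k$ exactly, only the $\lceil n/k\rceil$ smallest gaps to the selection boundary matter, which improves earlier bounds by a factor of up to order $\sqrt n$. With noisy evaluations, this bound is optimal at high confidence for every utility with values in $[1/4,3/4]$. We also obtain a fixed-budget error exponent that is worst-case optimal for noisy, sufficiently hard instances.**

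***Index Terms*—In-context example selection, Shapley value, Top-k identification, Query complexity**

## I. Introduction

A large language model (LLM) can match entities, detect errors and impute values after seeing a few solved examples. Its accuracy depends on which examples it sees, and each trial of a candidate prompt has a price.

**The constrained Shapley value.** Let $D=\{1,\dots,n\}$ be the candidates, and let $U(S)\in[0,1]$ be the utility of prompting with a set $S$ of at most $k$ of them. Liang et al. [1] select the $k$ candidates with the largest values

$$\psi_i(U)=\frac1k\sum_{s=0}^{k-1}\mathbb E\big[U(S\cup\{i\})-U(S)\ \big|\ |S|=s,\ i\notin S\big], \tag{1}$$

where $S$ is uniform subject to the conditions. Their definition has a free scale $c$, and (1) is the choice $c=n/k$. It agrees with the $K$-Shapley value of [2]. Throughout, $N=n/k$ and $h=N/\epsilon^2$.

**Limitations of existing solutions.** For utilities of unit range, Propositions 2 and 5 of [1] state evaluation counts that become, in the scale (1), $O(n^2k^{-1}\epsilon^{-2}\log(n/\delta))$ and $O(n^{5/2}k^{-2}\epsilon^{-2}\log(1/\delta))$.[^1] Two general approaches already do better. Let $\Delta_{[1]}\le\dots\le\Delta_{[n]}$ be the candidates' gaps to the selection boundary, defined in Section II.

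*Bandit methods* [3]–[5] treat each candidate's marginal contributions as one arm. Standard algorithms then use $O(n\epsilon^{-2}\log(k/\delta))$ queries for approximate selection [6]. For exact selection they use $O(\sum_{\ell\le n}\Delta_{[\ell]}^{-2}\log(1/\delta))$ queries as $\delta\to0$ [7]. With budget $T$, the SAR algorithm [8], on which Proposition 6 of [1] is modeled, has an error exponent of order $T/(\log n\cdot\max_{\ell\le n}\ell\Delta_{[\ell]}^{-2})$. These methods concentrate on difficult candidates, but they spend about one query per observation of one candidate.

*Sample-reuse methods* [9]–[11] update every estimate from every query. Read coordinate by coordinate, the analysis of [10] gives $O(h\log(n/\delta))$ queries for small $\epsilon$. These methods do not concentrate on difficult candidates, so exact selection costs order $N\Delta_{[1]}^{-2}\log(1/\delta)$.

**Example 1:** *Let $k=\sqrt n$. Suppose two candidates have gap $\Delta$ and all others have gap $\Theta(\Delta\sqrt N)$. As $\delta\to0$, both bounds above are of order $\sqrt n\,\Delta^{-2}\log(1/\delta)$. Ours is of order $\Delta^{-2}\log(1/\delta)$.*

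**Challenges.** A discarded candidate still affects the values of the others, so we cannot simply restrict the game to the undecided candidates. Conversely, a lower bound must handle algorithms that pack $k$ undecided candidates into every prompt.

**Contributions.** Assume $k\le n/2$. Theorems 1 and 2 give the full statements.

(i) Approximate top-$k$ selection takes $\Theta(h\log(\min\{k,h\}/\delta))$ queries for $\epsilon\le1/500$ and $\delta\le1/100$. The lower bound holds for noisy evaluations, and for exact ones under condition (2). In the same settings, non-adaptive methods need $\Omega(h\log(n/\delta))$ queries when $k\le h$.

(ii) Selecting fewer than $k$ candidates, even a single one, is no cheaper when evaluations are noisy and $\epsilon$ is small enough in terms of $n$ and $k$. The resulting factor $\log k$ has no counterpart in ordinary best-arm identification.

(iii) For exact selection, the sum and the maximum in the bandit bounds can be cut off at $\ell=\lceil N\rceil$. For noisy evaluations we prove matching lower bounds. The first holds instance by instance at high confidence, for utilities in $[1/4,3/4]$. The second holds in the worst case over sufficiently hard instances with a fixed budget.

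[^1]: These propositions use $c=1$ and a range parameter $r$, which we take to be the range of $U$. If $r$ is instead the spread of the CSVs, as written in [1], the counts become $O(k\epsilon^{-2}\log(n/\delta))$ and $O(\sqrt n\,\epsilon^{-2}\log(1/\delta))$. Theorem 1 rules these out for fixed $k\ge2$ and large $n$. We use no result of [1].

## II. Preliminaries

We allow the number $q$ of selected candidates to differ from $k$. The problem in [1] is the case $q=k$. Throughout, $n\ge4$ and $1\le k,q\le n/2$, so $N\ge2$. Logarithms are natural unless marked, and all implied constants are absolute.

### A. Problem Statement

**Definition 1.** *(Oracle): An oracle for $U$ assigns to each $S$ with $|S|\le k$ a distribution on $[0,1]$ with mean $U(S)$. A query to $S$ returns a fresh draw. The exact oracle returns $U(S)$, and the Bernoulli oracle returns a bit.*

If $U$ is validation accuracy, one LLM call on a random validation record is a Bernoulli query. Our upper bounds then count LLM calls, with no factor for the size of the validation set. For a metric such as F1, a pass over the validation set is an exact query.

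**Problem 1.** *(Top-$q$ CSV Selection): Find an $\epsilon$-correct set, that is, a set $M$ of size $q$ with $\psi_i\ge\psi_j-\epsilon$ for all $i\in M$ and $j\notin M$.*

**Theorem 1.** *(Approximate Selection): Let $0<\epsilon\le1/500$ and $0<\delta\le1/100$. Let $Q$ be the least budget with which some algorithm returns an $\epsilon$-correct set with probability at least $1-\delta$ on every oracle.*

*(a) If $q\ge k$, then $Q=\Theta\big(h\log(\min\{q,h\}/\delta)\big)$. The lower bound holds for every $q$, already for Bernoulli oracles. It also holds for exact oracles of $\{0,1\}$-valued utilities, provided that*

$$\epsilon^2k\binom{n-1}{\lfloor k/2\rfloor}\ge8\log\frac{2n}{\delta}. \tag{2}$$

*(b) If $q<k$, then $Q=O(h\log(k/\delta))$. There is $\epsilon_0(n,k)>0$ such that this is tight for Bernoulli oracles when $\epsilon\le\epsilon_0(n,k)$.*

*(c) If $q\le h$, an algorithm whose queries do not depend on the answers needs $\Omega(h\log(n/\delta))$ queries, for the same oracles as in (a).*

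For exact selection, order the values as $\psi_{(1)}\ge\dots\ge\psi_{(n)}$, and assume that the top set $M^*$ of size $q$ is unique. The gap of $i$ is $\Delta_i=\psi_i-\psi_{(q+1)}$ if $i\in M^*$, and $\Delta_i=\psi_{(q)}-\psi_i$ otherwise. Sort the gaps as $\Delta_{[1]}\le\dots\le\Delta_{[n]}$, and put

$$H_1=\sum_{\ell\le\lceil N\rceil}\Delta_{[\ell]}^{-2},\qquad H_2=\max_{\ell\le\lceil N\rceil}\ell\,\Delta_{[\ell]}^{-2}.$$

An algorithm is *$\delta$-sound* if, on every oracle with a unique top set, it returns a different set with probability at most $\delta$.

**Theorem 2.** *(Exact Selection): The following algorithms do not need to know the gaps.*

*(a) Let $0<\delta\le1/100$. There is a $\delta$-sound algorithm that, with probability at least $1-\delta$, returns $M^*$ after*

$$O\Big(H_1\log\frac{n\log(8/\Delta_{[1]})}{\delta}\Big)$$

*queries. On the Bernoulli oracle of every $U$ with values in $[1/4,3/4]$ and a unique top set, the median number of queries of every $\delta$-sound algorithm is $\Omega(H_1\log(1/\delta))$.*

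*(b) For every budget $T\ge\log_2(2N)$, there is an algorithm with error probability at most*

$$50n\exp\Big(-\Omega\Big(\frac{T}{H_2\log(2N)}\Big)\Big).$$

*For every $H\ge2592k^2n$, every algorithm with budget $T$ errs with probability at least $\frac14\exp(-2560T/(H\log(2N)))$ on some Bernoulli oracle with $H_2\le H$.*

The two bounds in (a) match whenever $1/\delta\ge n\log(8/\Delta_{[1]})$.

### B. Properties of CSV

Let $b_s=n/(n-s)$ for $0\le s<k$, and let $b_k=1$. Thus $1\le b_s\le2$. For a real function $f$ on coalitions, let $\bar f_s$ be its mean over sets of size $s$, and let $f_{i,s}$ be its mean over those that contain $i$. Define the *score*

$$x_i(f)=\frac1k\sum_{s=1}^kb_sf_{i,s}.$$

We write $x_i=x_i(U)\in[0,2]$. Parts (a) and (b) below are CSV versions of known identities [12], [13]. Part (c) is a standard covariance estimate.

**Proposition 1.** *(Scores and Values):*

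*(a) $\psi_i(f)=x_i(f)-\frac1k\sum_{s=0}^{k-1}b_s\bar f_s$. In particular, scores and values have the same differences.*

*(b) For $i\ne j$, let $R_s$ be a uniform $(s-1)$-subset of $D\setminus\{i,j\}$. With $\omega_s=b_s(n-s)/(n-1)\ge1/2$,*

$$x_i(f)-x_j(f)=\frac1k\sum_{s=1}^k\omega_s\,\mathbb E\big[f(R_s\cup\{i\})-f(R_s\cup\{j\})\big]. \tag{3}$$

*(c) $\sum_i(x_i-\bar x)^2\le4N$, where $\bar x$ is the mean score.*

*Proof.* (a) For $1\le s<k$, the mean of $f$ over $s$-sets avoiding $i$ is $b_s\bar f_s-(b_s-1)f_{i,s}$. Substitute this in (1).

(b) In $f_{i,s}-f_{j,s}$, the sets containing both candidates cancel. An $s$-set containing $i$ avoids $j$ with probability $(n-s)/(n-1)$.

(c) Let $z$ be a unit vector and $S$ a uniform $s$-set. The variance of $\sum_{i\in S}z_i$ is at most $\frac{s(n-s)}{n(n-1)}\le s/n$, and the variance of $U(S)$ is at most $1/4$. Hence

$$\sum_iz_i(U_{i,s}-\bar U_s)=\frac ns\operatorname{Cov}\Big(U(S),\sum_{i\in S}z_i\Big)\le\frac12\sqrt{n/s}.$$

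The mean of $U_{i,s}$ over $i$ is $\bar U_s$. The triangle inequality therefore gives $\|x-\bar x\mathbf 1\|_2\le k^{-1}\sum_{s\le k}\sqrt{n/s}\le2\sqrt N$. □

### C. Basic Solution Steps

Our algorithms maintain a set $A$ of undecided candidates, initially $D$.

**Step 1.** Estimate the scores in $A$ from fresh queries, at a cost proportional to $\min\{|A|,N\}$.

**Step 2.** Accept or reject some candidates, and remove them from $A$. They remain available for filling prompts.

**Step 3.** Repeat until the output is determined.

Each algorithm runs in time polynomial in $n$ and its number of queries.

## III. CSV Selection

### A. Anchored Estimation

**The sampling rule.** Let $A\subseteq D$ be nonempty. Put $Z=\sum_{s=1}^ks^{-1/2}\le2\sqrt k$ and $p_s=s^{-1/2}/Z$. Draw a size $s$ from $p$ and a uniform *anchor* from $A$. Complete the anchor to an $s$-set $S$ uniformly within $D$, and query $S$. If the answer is $Y$, record

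$$X_i=\frac{b_s}{kp_s}\cdot\frac{|A|\,\mathbf 1[i\in S]}{|S\cap A|}\cdot Y\qquad(i\in A).$$

Dividing by $|S\cap A|$ is the coverage correction of Karp, Luby and Madras [14]. The size distribution follows [10]. We aggregate the records by the interval-intersection method of Devroye et al. [15].

**Proposition 2.** *(Anchored Estimation Quality): From $T\ge1$ such queries one can compute estimates $\hat x_i$ such that, for every $i\in A$ and $t>0$,*

$$P(|\hat x_i-x_i|>t)\le10\exp\Big(-\frac{Tt^2}{2^{12}\min\{|A|,N\}}\Big).$$

*Proof.* Given $s$, a set $S$ is drawn with probability $|S\cap A|/\big(|A|\binom{n-1}{s-1}\big)$. Thus $\mathbb EX_i=x_i$. For a uniform $s$-set $S'$, symmetry within $A$ gives

$$|A|\,\mathbb E\Big[\frac1{|S'\cap A|}\ \Big|\ i\in S'\Big]=\frac nsP(S'\cap A\ne\emptyset)\le\min\{|A|,n/s\}.$$

Consequently

$$\mathbb EX_i^2\le\frac{4Z}{k^2}\sum_{s=1}^k\sqrt s\,\min\{|A|,n/s\}\le v:=16\min\{|A|,N\}.$$

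For each $L=1,\dots,T$, form $L$ disjoint blocks of $\lfloor T/L\rfloor\ge T/(2L)$ records. Let $I_L$ be the closed interval of radius $\sqrt{8vL/T}$ around a median of the block means. By Chebyshev's inequality, a block mean is farther than this radius from $x_i$ with probability at most $1/4$. Hoeffding's inequality then gives $P(x_i\notin I_L)\le e^{-L/8}$.

Take the least $L$ for which $I_L\cap\dots\cap I_T$ is nonempty. Let $\hat x_i$ be a point of this intersection, clipped to $[0,2]$.

The claim is trivial for $t>2$. For $t\le2$, put $L=\lfloor Tt^2/(32v)\rfloor\le T$. If $L=0$, the claimed bound exceeds one. Otherwise $x_i$ lies in all of $I_L,\dots,I_T$, except with probability at most

$$\frac{e^{-L/8}}{1-e^{-1/8}}\le10e^{-Tt^2/(256v)}.$$

When it does, the chosen point lies in $I_L$, whose length is at most $t$. Clipping does not increase the error. □

Write $\mathrm{Est}(A,t,\eta)$ for this procedure with $T=\lceil2^{12}\min\{|A|,N\}t^{-2}\log(10/\eta)\rceil$. Each member of $A$ is then *accurate*, meaning that its error is at most $t$, with probability at least $1-\eta$.

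**Discussion.** The offset in Proposition 1(a) is the mean of a $[0,2]$-valued quantity that one query samples. Hence all values $\psi_i$ with $i\in A$ can be $(\epsilon,\delta)$-approximated together with $O(\min\{|A|,N\}\epsilon^{-2}\log(2|A|/\delta))$ queries.

### B. Approximate Selection

We use elimination as in [6], [16]. Halving $A$ would not lower the cost of a round until $|A|<N$, so we shrink $A$ by a factor $2k$ instead.

**Algorithm 1.**

1. If $q\ge\max\{k,128h\}$, run $\mathrm{Est}(D,\epsilon/4,\delta/(66h))$ and return the $q$ candidates with the largest estimates.
2. Otherwise set $A_0=D$. For $r=0,1,\dots$, while $|A_r|>q$:
   - Run $\mathrm{Est}(A_r,\epsilon_r,\eta_r)$ with $\epsilon_r=\frac\epsilon8(\frac34)^r$ and $\eta_r=\frac{\delta2^{-r}}{10kq}$.
   - Let $A_{r+1}$ consist of the $\max\{q,\lfloor|A_r|/(2k)\rfloor\}$ candidates with the largest estimates.
3. Return the remaining $q$ candidates.

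**Proposition 3.** *(Approximate Selection Quality): Algorithm 1 attains the upper bounds of Theorem 1(a) and (b).*

*Proof.* Consider Line 1 first. Its cost is $O(h\log(h/\delta))$. By Proposition 1(c), the set $B=\{i:|x_i-\bar x|>\epsilon/4\}$ has at most $64h\le q/2$ members. Put $\eta=\delta/(66h)$. We claim that, with probability at least $1-\delta$, all of $B$ is accurate and fewer than $q/2$ candidates are inaccurate. Indeed, a union bound and Markov's inequality bound the failure probability by $64h\eta+2n\eta/q\le\delta$, because $n/q\le N\le h$.

On this event, fewer than $q$ estimates lie outside $[\bar x-\epsilon/2,\bar x+\epsilon/2]$. Suppose that $i$ is selected, $j$ is not, and $x_j>x_i+\epsilon$. At least one of them is in $B$. They are not both in $B$, since they cannot both be accurate.

If only $j\in B$, then $\hat x_j>\bar x+\epsilon/2$, and so all $q$ selected estimates lie outside the interval. If only $i\in B$, then $\hat x_i<\bar x-\epsilon/2$, and so all $n-q\ge q$ unselected estimates lie outside it. Both cases are impossible.

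Now consider Line 2, and put $n_r=|A_r|$. Call round $r$ *good* if the $q$ best members of $A_r$, with ties broken in a fixed way, are accurate and at most $n_{r+1}-q$ members are inaccurate. We have $n_r\le4kn_{r+1}$ and $n_{r+1}\le q(n_{r+1}-q+1)$. The round therefore fails to be good with probability at most

$$q\eta_r+\frac{n_r\eta_r}{n_{r+1}-q+1}\le5kq\eta_r=\delta2^{-r-1}.$$

Assume that all rounds are good, and let $\tau_r$ be the $q$th largest score in $A_r$. Suppose one of the $q$ best members of $A_r$, say $j$, is discarded. Then at least $q$ accurate survivors have estimates at least $x_j-\epsilon_r$, so $\tau_r\le x_j\le\tau_{r+1}+2\epsilon_r$. If none of the $q$ best is discarded, then $\tau_r=\tau_{r+1}$.

In both cases, $\tau_r$ and every score discarded in round $r$ are at most $\tau_{r+1}+2\epsilon_r$. Since $\sum_r2\epsilon_r\le\epsilon$, the output is $\epsilon$-correct.

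An executed round $r\ge1$ has $n_r\le n/(2k)^r\le N2^{-r}$. Thus $\min\{n_r,N\}\le N2^{-r}$ in every executed round, and the total cost is

$$O\Big(h\sum_{r\ge0}(8/9)^r\big(\log(kq/\delta)+r\big)\Big)=O(h\log(kq/\delta)).$$

This is $O(h\log(k/\delta))$ if $q<k$. It is $O(h\log(\min\{q,h\}/\delta))$ if $k\le q<128h$. □

### C. Exact Selection

Let $q'$ denote $q$ minus the number of candidates accepted so far. The two rules below adapt successive elimination [16], SAR [8] and sequential halving [17]. The saving comes from Proposition 2.

**Algorithm 2 (fixed confidence).** For $r=0,1,\dots$, while $0<q'<|A|$:

1. Run $\mathrm{Est}(A,t_r,\delta/(2n(r+1)^2))$ with $t_r=2^{-r}$.
2. Let $y$ and $y'$ be the $q'$th and $(q'+1)$st largest estimates.
3. Accept each $i$ with $\hat x_i>y'+2t_r$. Reject each $i$ with $\hat x_i<y-2t_r$.

At the end, accept all of $A$ if $q'=|A|$. Return the accepted candidates.

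**Algorithm 3 (fixed budget).** Put $\rho=\lfloor\log_2N\rfloor+1$. For $r=1,\dots,\rho$, while $A$ is nonempty:

1. Estimate the scores in $A$ with $\lfloor T/\rho\rfloor$ queries, and rank them in decreasing order.
2. With $w=2^{\rho-r}-1$, accept all ranks at most $q'-w$ and reject all ranks greater than $q'+w$.

Return the accepted candidates. There are exactly $q$ of them, since $w=0$ in the last round.

**Proposition 4.** *(Exact Selection Quality): Algorithms 2 and 3 attain the upper bounds of Theorem 2(a) and (b), respectively.*

*Proof.* In Algorithm 2, all estimates in all rounds are accurate with probability at least $1-\delta$. On this event, $y$ and $y'$ are within $t_r$ of the corresponding order statistics of the scores in $A$. By induction, every decision is correct.

If $i\in M^*\cap A$ has $\Delta_i>4t_r$, then $\hat x_i>x_{(q+1)}+3t_r\ge y'+2t_r$, so $i$ is accepted. The case $i\notin M^*$ is symmetric. All gaps are at most $2$, so every candidate active in round $r$ has gap at most $8\cdot2^{-r}$. Hence, in round $r$,

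$$\min\{|A|,N\}\le\#\{\ell\le\lceil N\rceil:\ \Delta_{[\ell]}\le8\cdot2^{-r}\}.$$

The total cost is therefore at most a constant times

$$\sum_{\ell\le\lceil N\rceil}\ \sum_{r:\,2^r\le8/\Delta_{[\ell]}}4^r\log\frac{n(r+1)}\delta=O\Big(H_1\log\frac{n\log(8/\Delta_{[1]})}\delta\Big).$$

In Algorithm 3, a round leaves at most $2w$ candidates active. Thus every round has $\min\{|A|,N\}\le4(w+1)$, and the sizes of the active sets sum to at most $n+4N\le5n$. Also $w+1\le N$.

Consider the first round with a mistake. If some $j\in M^*$ is rejected, then at least $q'+w$ candidates rank above it, and at least $w+1$ of them lie outside $M^*$. One of these, say $i$, satisfies $x_j-x_i\ge\Delta_i\ge\Delta_{[w+1]}$. If a candidate outside $M^*$ is accepted, then at least $w+1$ members of $M^*$ rank below it, and the same reasoning applies.

Either way, some estimate has error greater than $\Delta_{[w+1]}/3$. By Proposition 2, the probability of a mistake is at most

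$$50n\exp\Big(-\frac{\lfloor T/\rho\rfloor}{36\cdot2^{12}H_2}\Big).$$

Since $\rho\le\log_2(2N)\le T$, this is the stated bound. □

## IV. Cost Lower Bounds

Let $P_U$ be the law of the transcript, including the algorithm's random seed, on the Bernoulli oracle of $U$. Let $S_t$ be the $t$th query. We use three standard facts [18, Chs. 14–15].

First, suppose that $V(S)\in[1/8,7/8]$ whenever $V(S)\ne U(S)$. The chain rule and the inequality $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give

$$\mathrm{KL}(P_U\|P_V)\le10\,\mathbb E_U\sum_t(U(S_t)-V(S_t))^2. \tag{4}$$

Second and third, for any laws $P,P'$ and any event $E$, data processing and the Bretagnolle–Huber inequality give

$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2, \tag{5}$$

$$P(E^c)+P'(E)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}. \tag{6}$$

### A. Approximate Selection

We adapt the hidden-set argument of Kalyanakrishnan et al. [7] to bounded games.

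**Proposition 5.** *(Hidden Sets): The lower bounds of Theorem 1(a) and (c) hold.*

*Proof.* **The games.** Put $\gamma=24\epsilon\le1/20$ and $p^*=\min\{q,\lfloor N/(128\gamma^2)\rfloor\}\ge1$. Fix $1\le p\le p^*$. For $I\subseteq D$ of size $p-1$ or $p$, let $U_I(S)=0$ if $|S|\le k/2$. Otherwise let

$$U_I(S)=\tfrac12+\operatorname{clip}_{[-1/4,1/4]}\big(\gamma(|S\cap I|-p|S|/n)\big).$$

Take $i\in I$, $j\notin I$ and $s>k/2$ in (3). The hypergeometric variable $W=|R_s\cap I|$ has mean

$$\mu=\frac{(s-1)(|I|-1)}{n-2}\in\Big[\frac{ps}n-\frac32,\ \frac{ps}n\Big]$$

and variance at most $\mu\le p/N$. By Chebyshev's inequality, $|W-\mu|\le1/(8\gamma)$ with probability at least $1/2$.

On that event neither term in (3) is clipped, because $1/8+5\gamma/2\le1/4$, and their difference is $\gamma$. The difference is never negative. At least half of the sizes exceed $k/2$, so $\psi_i(U_I)-\psi_j(U_I)\ge\gamma/8=3\epsilon$. Since $|I|\le q$, every $\epsilon$-correct set contains $I$.

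**Exact oracles.** Round each $U_I(S)$ independently to a bit with that mean. Each score is a linear combination of the random bits. Its squared coefficients sum to

$$\sum_{s>k/2}\frac{b_s^2}{k^2\binom{n-1}{s-1}}\le\frac4{k\binom{n-1}{\lfloor k/2\rfloor}}.$$

By Hoeffding's inequality and (2), no score moves by more than $\epsilon/2$, except with probability $\delta$. On this event, every $\epsilon$-correct set still contains $I$.

An algorithm for exact oracles may be assumed never to repeat a query. Its run on the rounded game then has the law of its run on the Bernoulli oracle of $U_I$. In both oracle models we therefore obtain an algorithm, with budget $T$, whose output $M$ satisfies $P_{U_I}(I\subseteq M)\ge1-2\delta$ for every $I$.

**Part (a).** Take $p=p^*$. Draw $I$ uniformly among sets of size $p-1$, and then draw $j$ uniformly outside $I$. Let $P$ and $P'$ be the joint laws of $(I,j)$ and the transcript when the game is $U_I$ and $U_{I\cup\{j\}}$, respectively. Let $E=\{I\subseteq M,\ j\notin M\}$.

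Under $P$, the transcript is independent of $j$ given $I$. Hence $P(E)\ge(1-2\delta)/2\ge0.49$. Under $P'$, given $I\cup\{j\}$ and the transcript, $j$ is uniform in $I\cup\{j\}$. The event $E$ requires $j$ to be the only member of this set missed by $M$. Hence $P'(E)\le2\delta/p$.

The two games differ by at most $\gamma$, and only on sets containing $j$. Under $P$, each query contains $j$ with probability at most $2k/n$. By (4) and (5),

$$\frac{20\gamma^2T}N\ge0.49\log\frac p{2\delta}-\log2\ge0.3\log\frac p{2\delta}.$$

Since $p^*=\Theta(\min\{q,h\})$ and $p/(2\delta)\ge50$, part (a) follows.

**Part (c).** Take $p=1$, so that $I=\emptyset$. Non-adaptive queries are independent of $j$ under $P'$ as well. Thus (4) gives $\mathrm{KL}(P'\|P)\le10\gamma^2T/N$. We also have $P'(j\in M)\ge0.98$ and $P(j\in M)=q/n$. By (5), $\log(n/q)=O(T/h+1)$. For $q\le h$, part (a) gives $1\le\log(q/\delta)=O(T/h)$. Adding the two estimates proves (c). □

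### B. Isolating Candidates

The remaining lower bounds rest on one construction. Within any set of about $N/2$ candidates, each can be promoted by changing the utility on its own family of coalitions, and these families are disjoint. A query then tests at most one of these alternatives, whatever it contains.

**Proposition 6.** *(Isolation): Let $A\subseteq D$ have size $a=\lceil N/2\rceil$. For $i\in A$, put $F_i(S)=\mathbf 1[S\cap A=\{i\}]$.*

*(a) $\sum_{i\in A}F_i\le1$, and $x_i(F_i)-x_j(F_i)\ge1/4$ for every $j\ne i$.*

*(b) $x_j(F_i)=0$ for $j\in A\setminus\{i\}$. For $j\notin A$, the scores $x_j(F_i)$ share one value $g\in[0,2/N]$.*

*(c) There are functions $f_i^A$, for $i\in A$, such that $\psi_i(f_i^A)-\psi_j(f_i^A)=1$ for all $j\ne i$, and $\sum_{i\in A}f_i^A(S)^2\le1056$ for all $S$.*

*Proof.* (a) The supports of the $F_i$ are disjoint. In (3), the difference for $F_i$ is $\mathbf 1[R_s\cap A=\emptyset]$. Since $(s-1)/(n-2)\le s/n\le1/N$, we have $P(R_s\cap A\ne\emptyset)\le(a-1)/N\le1/2$. Now use $\omega_s\ge1/2$.

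(b) The function $F_i$ vanishes on sets that contain another member of $A$. The candidates outside $A$ are symmetric. A uniform $s$-set containing one of them also contains $i$ with probability $(s-1)/(n-1)\le1/N$.

(c) Let $G(S)=\mathbf 1[S\cap A\ne\emptyset]$. Its scores are constant on $A$ and constant off $A$. By the calculation in (a), the first constant exceeds the second by some $d\ge1/4$.

The scores of $F_i+(g/d)G$ are therefore equal on $D\setminus\{i\}$, and the score of $i$ exceeds them by $x_i(F_i)\ge1/4$. Put $f_i^A=(F_i+(g/d)G)/x_i(F_i)$. Using $g/d\le8/N$, $a\le N$ and $N\ge2$, we get

$$\sum_{i\in A}f_i^A(S)^2\le32\big(1+64a/N^2\big)\le1056.\qquad\square$$

### C. Exact Selection

We combine isolation with the change-of-measure method of [19] and the harmonic averaging used in [20].

**Proposition 7.** *(Gap-Dependent Cost): The lower bounds of Theorem 2 hold.*

*Proof.* **Part (a).** Suppose the algorithm stops within $T$ queries with probability at least $1/2$ on $U$. Truncate it after $T$ queries. Let $E$ be the event that it has stopped and returned $M^*$, so that $P_U(E)\ge0.49$.

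Let $V$ be a game with values in $[1/8,7/8]$ in which some candidate outside $M^*$ strictly beats a member of $M^*$. Then $P_V(E)\le\delta$. If $V$ has ties, this follows by breaking them with an arbitrarily small additive game and using the continuity of $P_V(E)$. By (5),

$$\mathrm{KL}(P_U\|P_V)\ge0.3\log(1/\delta). \tag{7}$$

For $i\in M^*$, put $\sigma_i=-1$ and let $i'$ be a candidate of rank $q+1$. For $i\notin M^*$, put $\sigma_i=1$ and let $i'$ be a candidate of rank $q$.

Let $A$ consist of $a=\lceil N/2\rceil$ candidates with the smallest gaps. Put $T_i=\mathbb E_U\sum_tF_i(S_t)$, so that $\sum_{i\in A}T_i\le T$. If $i\in A$ and $\Delta_i\le1/40$, then $V=U+5\sigma_i\Delta_iF_i$ has values in $[1/8,7/8]$. It reverses the order of $i$ and $i'$ by Proposition 6(a). Equations (4) and (7) give $250\Delta_i^2T_i\ge0.3\log(1/\delta)$. Summing over $i$,

$$\log(1/\delta)\sum_{i\in A:\ \Delta_i\le1/40}\Delta_i^{-2}=O(T).$$

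The other members of $A$ contribute at most $1600N$ to $\sum_{i\in A}\Delta_i^{-2}$. To cover them, choose $i\in D$ that appears in at most $T/N$ queries in expectation. Let $V=\frac12+\frac38\sigma_i$ on the sets containing $i$ but not $i'$, and let $V=U$ elsewhere. By (3), this also reverses the order of $i$ and $i'$. Equations (4) and (7) give $N\log(1/\delta)=O(T)$.

Finally, $\lceil N\rceil\le2a$ implies $H_1\le2\sum_{i\in A}\Delta_i^{-2}$. This proves (a).

**Part (b).** Put $\gamma=\sqrt{2/H}\le1/(36k\sqrt n)$ and $o=n-q+1$. Set

$$z_j=-\gamma\sqrt j\quad(j<o),\qquad z_o=0,\qquad z_j=\gamma\sqrt n\quad(j>o).$$

The game $U(S)=\frac12+\sum_{j\in S}z_j$ has $\psi_j(U)=z_j$. Let $A=\{1,\dots,a\}$, and note that $a<o$. For $i\in A$, put $V_i=U+8\gamma\sqrt i\,F_i$. All these games take values within $9k\gamma\sqrt n\le1/4$ of $1/2$.

Measure values relative to that of $o$. By Proposition 6, passing to $V_i$ raises $i$ to at least $\gamma\sqrt i$, raises no other member of $A$, and changes nothing outside $A$. Thus $i$ replaces $o$ in the top set.

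In $U$ and in each $V_i$, the gap of $j<o$ is at least $\gamma\sqrt j$, the gap of $o$ is at least $\gamma$, and the other gaps are at least $\gamma\sqrt n$. Hence $\Delta_{[\ell]}^2\ge\gamma^2\ell/2$ and $H_2\le H$.

Define $T_i$ as before. Since $\sum_{i\in A}T_i\le T$ and $\sum_{i\le a}1/i\ge\log(1+N/2)\ge\frac12\log(2N)$, some $i$ has $iT_i\le2T/\log(2N)$. For this $i$, (4) gives

$$\mathrm{KL}(P_U\|P_{V_i})\le640\gamma^2iT_i\le\frac{2560T}{H\log(2N)}.$$

Apply (6) to the event that the output is the top set of $U$. □

### D. Selecting Fewer Than k Examples

An adaptive algorithm chooses its undecided set during the run, so we cannot isolate that set in advance. Instead we add a random function that affects no difference of values. It makes the perturbations of Proposition 6(c) plausible for every set $A$ at once.

**Proposition 8.** *(The Factor $\log k$): The lower bound of Theorem 1(b) holds.*

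*Proof.* **The random games.** Let $\mathcal K$ be the linear space of functions on coalitions of size at most $k$ whose $n$ values $\psi_j$ are all equal. Give it the Euclidean norm. Let $e_i(S)=\mathbf 1[i\in S]$. Since $\psi_j(e_i)=\mathbf 1[j=i]$, every function $e_i-f_i^A$ lies in $\mathcal K$. Let $\beta=\beta(n,k)\ge1$ bound the norms of these finitely many functions.

Let $\zeta$ be a standard Gaussian vector in $\mathcal K$, drawn once. Under hypothesis $0$, put $f=\epsilon\beta\zeta$. Under hypothesis $i\in D$, put $f=\epsilon(6e_i+\beta\zeta)$. Write $P_0$ and $P_i$ for the resulting laws.

Query $t$ generates $Y_t=f(S_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The algorithm receives $\mathbf 1[Y_t>0]$. Given $f$, this is the Bernoulli oracle of $U=\Phi\circ f$, where $\Phi$ is the standard normal distribution function. We include the $Y_t$ in the transcript.

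Under hypothesis $i$, for every fixed $\zeta$ and every $j\ne i$,

$$\lim_{\epsilon\to0}\frac{\psi_i(U)-\psi_j(U)}\epsilon=\frac6{\sqrt{2\pi}}>1.$$

Choose $\epsilon_0(n,k)$ so that, for $\epsilon\le\epsilon_0$, we have $h\ge k$ and, with probability at least $0.99$, all these differences exceed $\epsilon$. A successful algorithm with budget $T$ then has $P_i(i\in M)\ge0.98$. We may assume that it makes exactly $T$ queries.

**Information about one candidate.** For a fixed query sequence $S_1,\dots,S_t$, let $\mathcal X:\mathcal K\to\mathbb R^t$ be evaluation on this sequence, and put $\mathbf e=(e_i(S_r))_{r\le t}$. Under both hypotheses, $(Y_r)_{r\le t}$ is Gaussian with covariance $\Sigma=\mathrm{Id}+\epsilon^2\beta^2\mathcal X\mathcal X^{\top}$. The two means differ by $6\epsilon\mathbf e$. Define

$$J_i(t)=\mathbf e^\top\Sigma^{-1}\mathbf e=\min_{u\in\mathcal K}\Big\{\sum_{r\le t}(e_i(S_r)-u(S_r))^2+\frac{\|u\|^2}{\epsilon^2\beta^2}\Big\}. \tag{8}$$

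The second equality is the ridge regression identity. The quantity $J_i(t)$ depends only on $S_1,\dots,S_t$, and it is nondecreasing in $t$, with $J_i(0)=0$.

The two conditional laws of $Y_t$ given the earlier observations are Gaussian with the same variance. By the Schur complement formula, their divergence is $18\epsilon^2(J_i(t)-J_i(t-1))$. Adaptive queries are functions of the seed and the earlier observations, so the same conditional laws apply along an adaptive run.

Put $\Lambda=1056T/a+\epsilon^{-2}$. Stop the run just before the first query, if any, that would make $J_i$ exceed $\Lambda$. By the chain rule, the divergence of $P_i$ from $P_0$ on this stopped transcript is at most $18\epsilon^2\Lambda$. The stopped transcript determines the event

$$E_i=\{J_i(T)>\Lambda\}\cup\{i\in M\},$$

and $P_i(E_i)\ge0.98$.

**Few candidates receive much information.** On every run, fewer than $a$ candidates have $J_i(T)>\Lambda$. Otherwise let $A$ consist of $a$ such candidates, and take $u=e_i-f_i^A$ in (8). Proposition 6(c) gives

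$$\frac1a\sum_{i\in A}J_i(T)\le\frac1a\sum_{t\le T}\sum_{i\in A}f_i^A(S_t)^2+\epsilon^{-2}\le\Lambda,$$

a contradiction.

It follows that $\sum_iP_0(E_i)\le N/2+q$. Some $i$ therefore has $P_0(E_i)\le\frac1{2k}+\frac qn\le q/k$. By (5),

$$18\epsilon^2\Lambda\ge0.98\log(k/q)-\log2,$$

so $\log(k/q)=O(T/h+1)$. Since $q<k\le h$, Proposition 5 gives $1\le\log(q/\delta)=O(T/h)$. Adding the two estimates yields $T=\Omega(h\log(k/\delta))$. □

## V. Related Work

**In-context example selection.** Liang et al. [1] posed top-$k$ CSV selection and proposed both sample sharing and a bandit-based allocation for it. Our results quantify how much can be gained by using the two together. We address the selection problem they define, and make no claim that the selected set maximizes $U$.

**Shapley value.** Kolpaczki et al. [3] reduced top-$k$ Shapley identification to bandits. Later work added stopping rules [4] and correlated marginal contributions [5]. Sample reuse was developed for estimating all values [9], [10], [12], and Li, Yu and Low [11] sharpened its guarantee in the Euclidean norm. Theorem 1(c) shows that a better analysis of a non-adaptive sampler cannot in general reach our bound.

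**Pure exploration.** Selection from subset feedback has been studied for specific rewards, such as sums [21] and maxima [22]. Our utility is an arbitrary bounded function. The problem can also be viewed as a transductive linear bandit [23] with one coordinate per coalition. That theory expresses complexity through an optimization over all coalitions. Theorem 2(a) gives a closed form up to constants and an algorithm that does not enumerate them.

## VI. Conclusion

For bounded utilities and $k\le n/2$, we determined the cost of approximate top-$k$ CSV selection up to absolute constants. The result covers noisy evaluations, and exact evaluations under (2). For exact selection, the $\lceil n/k\rceil$ smallest gaps govern the cost. Anchored sampling never pays for more than $n/k$ candidates at once, and isolation shows that, with noisy evaluations, about that many must be paid for separately.

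Three questions remain open. We do not determine the cost for $q<k$ at moderate $\epsilon$, or the cost for exact oracles when (2) fails. Our gap-dependent lower bounds also do not cover exact oracles.
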